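# A SHORT PROOF OF THE SAWARAGI–YOSHIKAWA REDUCTION FOR DECISION PROCESSES WITH COUNTABLE STATE AND SIGNAL SETS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A Markovian decision process (MDP) whose state is seen only through noisy signals is usually studied by passing to a completely observed MDP whose states are probability distributions. Åström [1] justified this step for finite state and signal sets and a finite horizon. Sawaragi and Yoshikawa [9] justified it for countable state and signal sets, a Borel action set, randomized history-dependent policies and an infinite horizon, in the discounted, positive bounded and negative cases. Rhenius [8] and Yushkevich [13] later treated more general state spaces.

The result of [9] has two parts, Theorems 3 and 4 there. First, any policy can be replaced by one that uses only the actions and posterior distributions so far, with no change of return at any initial distribution. Second, a policy of the latter kind earns the same return in the two processes.

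The proof in [9], like the textbook treatments [2] and [3], proceeds by conditioning in the partially observed process. It identifies the output of Bayes' recursion with the conditional law of the hidden state, deduces that this law predicts both the reward and its own next value, and then compares the laws of the processes. Other arguments compare optimal values in narrower settings: see [10] for finite discounted models, and [6] for finitely supported distributions and nonrandomized policies.

Here both parts are proved, under the assumptions of [9], by two computations. The first normalizes a product of matrices. The second is a one-line identity, applied once per stage, which yields the two parts together. We need neither the interpretation of Bayes' recursion as a conditional law, nor a Markov property, nor a measure on infinite histories. Conditioning occurs only once, to define the new policy.

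The theorem is not new, and neither are the ingredients. The matrices and their normalization form the scaled forward recursion for hidden Markov models [7], and the underlying linearity in the prior is familiar from [11]. Replacing a policy by a conditional law of its action is the device of [5] and [12], also used in [9]. An intermediate model of posteriors that still emits signals appears in [6]. Our contribution is an arrangement of these ideas that makes the filtering and Markov lemmas unnecessary.

**2. Notation and a factorization theorem.** We use the notation of [4], [9] and [12]. A *Borel set* is a non-empty Borel subset of a complete separable metric space. The product of $X$ and $Y$ is written $XY$, and $Q(Y\mid X)$ is the set of Borel stochastic kernels from $X$ to $Y$. A Borel function is *admissible* if it is bounded or takes values in $[-\infty,0]$. We put $0\cdot(-\infty)=0$.

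If $q\in Q(Y\mid X)$ and $u$ is admissible on $XY$, then $qu(x)=\int u(x,y)\,q(dy\mid x)$ is admissible on $X$. A string of kernels followed by a function denotes an iterated integral, with the rightmost kernel applied first. Functions and kernels may be given extra arguments on which they do not depend.

Besides the Fubini–Tonelli theorem, the proof uses one standard fact, the existence of conditional distributions depending measurably on a parameter ([3], Corollary 7.27.1).

FACTORIZATION THEOREM. *If $X,Y,Z$ are Borel sets and $\nu\in Q(YZ\mid X)$, there is $\kappa\in Q(Z\mid XY)$ such that, at every point of $X$,*

$$\nu u=\nu(\kappa u)\qquad\text{for all admissible }u\text{ on }XYZ.\tag{1}$$

**3. The incompletely observed process.** The state set $S$ and the signal set $M$ are countable, and the action set $A$ is a Borel set. We are given a law of motion $q^s\in Q(S\mid SA)$, a law of measurement $q^m\in Q(M\mid S)$, a real-valued Borel reward $r^s$ on $SA$, and a discount factor $\beta$. The set $\Phi$ of probability row vectors on $S$ is closed in $\ell^1(S)$, and so is a Borel set. Put $q^P(i\mid\varphi)=\varphi(i)$.

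At stage $n$ the controller knows

$$d_n=(\varphi_0,a_0,m_1,\dots,a_{n-1},m_n)\in D_n=\Phi(AM)^n .$$

A *policy* is a sequence $\omega=(\omega_0,\omega_1,\dots)$ with $\omega_n\in Q(A\mid D_n)$. The state $s_0$ is drawn from $\varphi_0$. Thereafter $a_k$, $s_{k+1}$ and $m_{k+1}$ are drawn in turn from $\omega_k(\cdot\mid d_k)$, $q^s(\cdot\mid s_k,a_k)$ and $q^m(\cdot\mid s_{k+1})$. The expected reward at stage $n$ and the expected return are therefore the following functions of $\varphi_0$:

$$J_n(\omega)=q^P\omega_0\,q^sq^m\omega_1\cdots q^sq^m\omega_n\,r^s(s_n,a_n),\qquad J(\omega)=\sum_{n\ge0}\beta^nJ_n(\omega).\tag{2}$$

As in [9], this process is called MDP–II, and one of three cases is assumed:

- *Discounted:* $r^s$ is bounded and $0\le\beta<1$.
- *Positive bounded:* $r^s$ is bounded and non-negative, $\beta=1$, and the returns have a common finite upper bound.
- *Negative:* $r^s\le0$ and $\beta=1$.

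In each case $r^s$ is admissible and the series in (2) is defined.

**4. Bayes' recursion and I-policies.** Define a matrix $T(a,m)$ indexed by $S$, and a kernel $\sigma\in Q(M\mid\Phi A)$, by

$$T(a,m)_{ij}=q^s(j\mid i,a)\,q^m(m\mid j),\qquad \sigma(m\mid\varphi,a)=\sum_j\big(\varphi T(a,m)\big)(j).\tag{3}$$

Let $g(\varphi,a,m)=\varphi T(a,m)/\sigma(m\mid\varphi,a)$ when the denominator is positive. Otherwise let $g(\varphi,a,m)=\varphi$; any other Borel convention would do. Then, without exception,

$$\varphi\,T(a,m)=\sigma(m\mid\varphi,a)\,g(\varphi,a,m).\tag{4}$$

The coordinates of $g$ are Borel, and hence so is $\|g-\psi\|_1$ for each $\psi\in\Phi$. Since $\Phi$ is separable, $g$ is Borel. The recursion

$$\varphi_{k+1}=g(\varphi_k,a_k,m_{k+1})\tag{5}$$

thus makes $b_n=(\varphi_0,a_0,\varphi_1,\dots,a_{n-1},\varphi_n)\in B_n=\Phi(A\Phi)^n$ a Borel function of $d_n$. We regard functions of $b_n$ as functions of $d_n$ in this way.

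An *I-policy* is a sequence $\pi=(\pi_0,\pi_1,\dots)$ with $\pi_n\in Q(A\mid B_n)$. By the convention just made, it is also a policy.

**5. Summing out the states.** For a policy $\omega$, put

$$L_n=\omega_0\,\sigma\,\omega_1\cdots\sigma\,\omega_n\in Q\big((AM)^nA\mid\Phi\big),\tag{6}$$

where the factor following $\omega_k$ is $\sigma(m_{k+1}\mid\varphi_k,a_k)$. This is only a definition; we shall not need to know that $L_n$ is the law of anything in MDP–II. Also put

$$r^\varphi(\varphi,a)=\sum_i\varphi(i)\,r^s(i,a).\tag{7}$$

LEMMA 1. *For every policy $\omega$ and every $n$, $J_n(\omega)=L_n\,r^\varphi(\varphi_n,a_n)$.*

PROOF. No $\omega_k$ depends on a state. By Fubini–Tonelli, the sums over $s_0,\dots,s_n$ in (2) may therefore be performed first, and they form a matrix product:

$$J_n(\omega)(\varphi_0)=\int\omega_0(da_0\mid d_0)\sum_{m_1}\cdots\sum_{m_n}\int\omega_n(da_n\mid d_n)\ \varphi_0T(a_0,m_1)\cdots T(a_{n-1},m_n)\,r^s(\cdot,a_n).$$

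Applying (4) $n$ times, starting from the left, turns the integrand into

$$\sigma(m_1\mid\varphi_0,a_0)\cdots\sigma(m_n\mid\varphi_{n-1},a_{n-1})\,r^\varphi(\varphi_n,a_n).\qquad\square$$

**6. Passage to the completely observed process.** MDP–I′ is the completely observed process with states $\Phi$, actions $A$, reward $r^\varphi$, discount factor $\beta$ and law of motion

$$q^\varphi(\Gamma\mid\varphi,a)=\sum_m\sigma(m\mid\varphi,a)\,1_\Gamma\big(g(\varphi,a,m)\big).\tag{8}$$

Its policies are exactly the I-policies. Their expected rewards and returns are

$$I_n(\pi)=\pi_0\,q^\varphi\pi_1\cdots q^\varphi\pi_n\,r^\varphi(\varphi_n,a_n),\qquad I(\pi)=\sum_{n\ge0}\beta^nI_n(\pi).\tag{9}$$

By (5) and (8), summing over the next signal is the same as integrating over the next posterior, provided the integrand depends only on $b_k$:

$$\sigma v=q^\varphi v\qquad\text{for all admissible }v\text{ on }B_k,\ k\ge1.\tag{10}$$

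Say that an I-policy $\pi$ *matches* a policy $\omega$ if the kernels (6) of $\omega$ satisfy

$$L_ku=L_k(\pi_ku)\qquad\text{for all }k\ge0\text{ and all admissible }u\text{ on }B_kA.\tag{11}$$

LEMMA 2. *If $\pi$ matches $\omega$, then $J_n(\omega)=I_n(\pi)$ for every $n$.*

PROOF. Let $k\ge1$ and let $u$ be admissible on $B_kA$. We have $L_k=L_{k-1}\sigma\omega_k$, and $\pi_ku$ does not depend on $a_k$. So (11) and (10) give

$$L_ku=L_k(\pi_ku)=L_{k-1}(\sigma\pi_ku)=L_{k-1}(q^\varphi\pi_ku).\tag{12}$$

The function $q^\varphi\pi_ku$ is admissible on $B_{k-1}A$, so the step can be repeated. Start from $J_n(\omega)=L_nr^\varphi$, apply (12) for $k=n,\dots,1$, and finish with $L_0u=L_0(\pi_0u)=\pi_0u$. The result is $\pi_0q^\varphi\pi_1\cdots q^\varphi\pi_nr^\varphi=I_n(\pi)$. □

THEOREM 1 (Theorems 3 and 4 of [9]). *Let $S$ and $M$ be countable and let $A$ be a Borel set. In the discounted, positive bounded and negative cases:*

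(a) *Every I-policy $\pi$ satisfies $J(\pi)=I(\pi)$ on all of $\Phi$.*

(b) *For every policy $\omega$ there is an I-policy $\pi$ with $J(\pi)=J(\omega)$ on all of $\Phi$. In particular, the I-policies form a complete class: every policy is dominated by one of them.*

PROOF. (a) An I-policy matches itself, because its $L_k$ ends in $\pi_k$ and $\pi_k(\pi_ku)=\pi_ku$. Apply Lemma 2 and sum over $n$.

(b) Let $\nu_k\in Q((A\Phi)^kA\mid\Phi)$ be the law of $(a_0,\varphi_1,\dots,\varphi_k,a_k)$ under $L_k$. Apply the factorization theorem to $\nu_k$ with $X=\Phi$, $Y=(A\Phi)^k$ (a single point if $k=0$) and $Z=A$. Call the resulting kernel $\pi_k\in Q(A\mid B_k)$. Then (1) is exactly (11), so $\pi$ matches $\omega$. Lemma 2 and (a) give $J(\omega)=I(\pi)=J(\pi)$. □

This completes the proof of the reduction. The application made in [9] follows at once. An I-policy is *stationary* if it chooses $a_n=f(\varphi_n)$ for a fixed Borel map $f$. Write $J^*=\sup_\omega J(\omega)$, and call $\omega$ *optimal* if $J(\omega)=J^*$.

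THEOREM 2 (Theorem 5 of [9]). *In the discounted case of MDP–II:*

(a) *For each probability $p$ on $\Phi$ and each $\varepsilon>0$, some stationary I-policy satisfies $J(\pi)\ge J^*-\varepsilon$ $p$-almost everywhere.*

(b) *If $A$ is finite, some stationary I-policy is optimal.*

(c) *If some policy is optimal, then some stationary I-policy is optimal.*

PROOF. The same three statements hold for every completely observed MDP with Borel state and action sets, bounded Borel reward and $\beta<1$ ([12], Theorems 8.1, 9.1(b) and 8.3). They therefore hold for MDP–I′. By Theorem 1, the two processes have the same set of return functions, and each I-policy has the same return in both. □

REMARK 1. Lemma 2 is a stage-by-stage equality, and it uses only the admissibility of $r^s$. Its proof is unchanged if $q^s$, $q^m$ and $r^s$ carry a stage index. Finite horizons and time-dependent models are therefore covered as well.

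REMARK 2. The facts from which the usual proof starts can be recovered afterwards. The proof of Lemma 1 applies with any admissible function of $(d_n,a_n,s_n)$ in place of $r^s$. It shows that $(d_n,a_n)$ has law $L_n$ in MDP–II and that $\varphi_n$ is the conditional law of $s_n$ given $(d_n,a_n)$. The relation $L_{n+1}=L_n\sigma\omega_{n+1}$ and (10) then show that $\varphi_{n+1}$ has conditional law $q^\varphi(\cdot\mid\varphi_n,a_n)$ given $(d_n,a_n)$.
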